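# Dynamic Pricing for Air Cargo with a Vanishing Optimality Gap under Smooth Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pricing of cargo space on one flight leg when shipment weights and volumes are revealed only at departure and excess load is penalized linearly. Du, He, and Lin (2024) derive prices from a dynamic program whose state is the expected weight and volume sold. Their bound on its optimality gap has order $\sqrt n$ when capacity is proportional to the expected number $n$ of requests. We show that the same two-dimensional grid supports a gap that vanishes at any prescribed polynomial rate. We assume smooth, strictly price-sensitive demand with purchase probabilities bounded away from zero and one, and sizes that have enough moments and satisfy a uniform Cramér condition. For each $k\ge0$ we construct a strategy whose total expected loss against the optimal strategy is $O(n^{-(k+1)/2}(\log n)^{4k+4})$. It requires a four-variable calibration, finitely many recursions on the grid, and finitely many running sums. The numbers of recursions and sums depend only on $k$. The bound is uniform in the capacities and the number of booking types, and demand may vary over time. Under an additional nondegeneracy condition, we determine the gap of the earlier method up to $O(\log n)$ and find that order $\sqrt n$ does occur. We also give instances in which all prices based only on time, expected weight, and expected volume lose $\Omega(n^{-1/2})$.

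## 1. Introduction

An airline selling cargo space on the spot market quotes a rate before it knows how much space the shipment will take. It learns the exact weight and volume at departure and pays a penalty if either total exceeds capacity. The expected penalty depends on the whole mix of accepted bookings. An exact dynamic program therefore has one state variable for each booking type, and a realistic flight has dozens of types.

Du, He, and Lin (2024) formulated this pricing problem and proposed a weight-volume-based (WV) approximation. It replaces each size by its mean, which leaves two state variables. Their main guarantee, Theorem 2 of their paper, bounds the resulting loss in terms of the standard deviations of total weight and volume. The bound has order $\sqrt n$ when there are $n$ expected requests and capacity is proportional to $n$.

We ask how much of this loss is forced by computing on a two-dimensional grid. Our results concern linear penalties, smooth demand (Assumption 1), and sizes satisfying moment and Cramér conditions (Assumption 2). These assumptions are stronger than those of the earlier bound. They admit the Weibull reservation prices and normal sizes used in the earlier experiments. The contributions are the following.

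- **A gap of any polynomial order.** For each $k\ge0$, we give a strategy with total optimality gap $O(n^{-(k+1)/2}(\log n)^{4k+4})$ (Theorem 1). After a calibration step, computing it takes at most a $k$-dependent multiple of the operations of WV pricing (Proposition 1). Up to logarithms, one table per period gives a gap of $n^{-1/2}$ and six give $n^{-1}$. No condition is placed on the capacities.

- **The exact loss of WV pricing.** When the fluid problem is nondegenerate, we compute the gap of WV pricing up to $O(\log n)$ (Theorem 2). It has order $\sqrt n$ whenever a binding resource has a shadow price bounded away from half its unit penalty. A sharper analysis of WV pricing therefore cannot improve the earlier order.

- **A lower bound for aggregated prices.** On a two-type family of instances, every strategy that sees only time, expected weight, and expected volume loses $\Omega(n^{-1/2})$ (Theorem 3). Our strategy for $k=0$ has this form, so its worst-case rate is optimal in this class up to logarithms.

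Section 2 discusses related work and Section 3 states the model. Section 4 presents the method and its guarantee. Section 5 gives the two lower bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2. Literature Review

Dynamic models of air cargo revenue management have mostly treated acceptance decisions. Amaruchkul, Cooper, and Gupta (2007) formulated the single-leg problem with sizes revealed at departure and developed heuristics and bounds. Huang and Chang (2010) gave a two-dimensional approximation, and Barz and Gartner (2016) treated networks. The closest work to ours is Du, He, and Lin (2024), whose model and grid we use. They also proposed inflating mean sizes by a tuned multiple of their standard deviations, and evaluated that variant numerically.

Overbooking with no-shows has a similar terminal penalty. Dai, Kleywegt, and Xiao (2019) obtained square-root loss on networks. Freund and Zhao (2023) obtained bounded loss for acceptance decisions on one resource, against a benchmark that knows all arrivals.

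For pricing with known resource consumption, the square-root guarantee of Gallego and van Ryzin (1994) was improved to a logarithm by Jasin (2014). Wang and Wang (2022) obtained a constant against the optimal policy. Both improvements require nondegeneracy. Li, Wang, and Zhang (2026) proved constant regret without nondegeneracy for logit assortment control, using a Gaussian-smoothed benchmark. We know of no earlier guarantee for pricing with random sizes in which a computation of fixed dimension yields a total gap tending to zero.

Our tools come from several sources. The expansion of the penalty is the classical Gram–Charlier or Edgeworth expansion (Petrov 1975). The exponential comparison in Lemma 1 is a discrete form of a standard device for quadratic backward stochastic differential equations (Kobylanski 2000, Briand and Hu 2006). Kramkov and Pulido (2016) expand solutions of such equations in powers of a small terminal condition. Our correction recursion and Lemma 5 are discrete analogues of their construction and estimates. Braverman, Gurvich, and Huang (2020) and Messerer et al. (2024) use other expansions to bound suboptimality in stochastic control.

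Two points are specific to this paper. The error of our two-dimensional terminal penalty is nearly constant along the controlled process. In addition, every term of the resulting expansion can be computed on the original grid.

## 3. Problem Statement

### 3.1. Preliminaries

There are $m$ booking types and periods $t=0,\dots,T-1$. In each period at most one request arrives, independently of the past. It has type $i$ with probability $\lambda_{ti}$. The expected number of requests is
$$n=\sum_{t,i}\lambda_{ti}.$$
A type $i$ customer accepts a rate $r\ge0$ with probability $1-F_t^i(r)$. The expected payment is then $rQ_i$, where $Q_i$ is the expected chargeable weight.

The index $j\in\{w,v\}$ denotes weight or volume. Resource $j$ has capacity $C_j$ and unit penalty $h_j\ge0$. A type $i$ booking uses a random amount $Y_{ij}$, with mean $a_{ij}\ge0$, variance $\sigma_{ij}^2$, and $\nu$th cumulant $\kappa_{ij}^{(\nu)}$. Sizes are independent across bookings and of the sales process. The weight and volume of one booking may be dependent.

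The state $x\in\mathbb N^m$ counts accepted bookings. With $a_i=(a_{iw},a_{iv})$, define, also for real $x$,
$$y(x)=\sum_i x_ia_i,\qquad \kappa_j^{(\nu)}(x)=\sum_i x_i\kappa_{ij}^{(\nu)},\qquad s_j(x)=\kappa_j^{(2)}(x).$$
If $S_j(x)$ is the realized total load, the expected penalty is
$$P(x)=\sum_j h_j\,\mathbb E\,(S_j(x)-C_j)^+ .$$

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. We write
$$\Psi(u,s)=\mathbb E(u+\sqrt s Z)^+=u\,\Phi(u/\sqrt s)+\sqrt s\,\phi(u/\sqrt s).$$

### 3.2. Model Formulation

The best expected margin from a request with opportunity cost $c$ is
$$H_{ti}(c)=\sup_{r\ge0}\,(1-F_t^i(r))(rQ_i-c).\tag{1}$$
Let $r_{ti}(c)$ be a maximizer and $q_{ti}(c)$ its acceptance probability. Where $H_{ti}$ is differentiable, $q_{ti}=-H_{ti}'$.

Put $\Delta_if(x)=f(x)-f(x+e_i)$. The optimal value function $V$ solves
$$f_t(x)=f_{t+1}(x)+\sum_i\lambda_{ti}H_{ti}\big(\Delta_if_{t+1}(x)\big)\tag{2}$$
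with $V_T=-P$. The *greedy strategy* of $f$ quotes $r_{ti}(\Delta_if_{t+1}(x))$. For a strategy $\pi$ with expected net revenue $J_0^\pi(0)$, let
$$\operatorname{Gap}(\pi)=V_0(0)-J_0^\pi(0).$$

WV pricing is the greedy strategy of the solution $\bar V$ of (2) with $\bar V_T(x)=-\sum_jh_j(y_j(x)-C_j)^+$. Theorem 2 of Du, He, and Lin (2024) implies
$$\operatorname{Gap}(\mathrm{WV})\le\frac12\max_{\|x\|_1\le x_{\max}}\sum_jh_j\sqrt{s_j(x)},\tag{3}$$
where $x_{\max}$ is their computational cap on the number of bookings. We impose no cap. As in their theorem, recursions are solved on the reachable values of $y(x)$, without interpolation. We call these values the *grid*.

Fix an integer $k\ge0$, put $d=\lfloor k/2\rfloor+1$, and fix $\alpha\in(0,1/2)$. Let
$$\bar c=\max_i\sum_jh_j\mathbb E[Y_{ij}^+],\qquad I=[-\alpha,\ \bar c+\alpha].$$
Every true opportunity cost lies in $[0,\bar c]$.

**Assumption 1.** For all $t,i$, on a neighborhood of $I$ the supremum in (1) is attained and $H_{ti}$ is $k+2$ times continuously differentiable. On $I$,
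$$\alpha\le q_{ti}\le1-\alpha,\qquad H_{ti}''\ge\alpha,\qquad |H_{ti}^{(\nu)}|\le1/\alpha\quad(2\le\nu\le k+2).$$

**Assumption 2.** For all $i,j$ and all real $\xi$,
$$h_j\le1/\alpha,\qquad \sigma_{ij}^2\ge\alpha,\qquad \mathbb E|Y_{ij}|^{d+3}\le1/\alpha,\qquad |\mathbb Ee^{\mathrm i\xi Y_{ij}}|\le1-\alpha\min\{\xi^2,1\}.$$

For Weibull reservation prices with shape $b>1$ and scale $\eta$, the optimal rate solves $r-\eta^b/(br^{b-1})=c/Q_i$. The left side is a smooth bijection from $(0,\infty)$ to $\mathbb R$ with positive derivative. Assumption 1 therefore holds for every $k$, with a suitable $\alpha$, when the parameters range over compact sets. For fixed penalties, Assumption 2 holds with a suitable $\alpha$ for any finite family of sizes having densities and $d+3$ moments.

We also use Theorem 1.1 of Goldstein (2010). It states that if $\zeta_l$ are independent and centered with total variance $s>0$, and $g$ is 1-Lipschitz, then
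$$\Big|\mathbb Eg\Big(\sum_l\zeta_l\Big)-\mathbb Eg(\sqrt sZ)\Big|\le \frac1s\sum_l\mathbb E|\zeta_l|^3.$$
Hence, for every state,
$$\Big|P(x)-\sum_jh_j\Psi\big(y_j(x)-C_j,s_j(x)\big)\Big|\le\sum_jh_j\max_i\frac{\mathbb E|Y_{ij}-a_{ij}|^3}{\sigma_{ij}^2}.\tag{4}$$

**Remark 1.** Inequality (4) gives an immediate baseline that does not need Assumption 1. An optimal strategy for the normal penalty has gap at most twice the right side of (4). That constant guarantee requires a four-dimensional program in $(y,s)$. The next section obtains a vanishing gap with two-dimensional programs.

## 4. Smoothed Weight-Volume-based Approximation Method

### 4.1. Primal Smoothed Approximation Method

The primal method changes WV pricing in two ways. It smooths the terminal penalty using a variance fixed in advance, and it charges each booking for the variance that the booking adds.

To choose these quantities, consider the box
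$$\mathcal B=\Big\{(y,s):\ 0\le y_j\le n\max_ia_{ij},\ \ \alpha^2n\le s_j\le n\max_i\sigma_{ij}^2,\ \ j\in\{w,v\}\Big\}.$$
For $(y^\circ,s^\circ)\in\mathcal B$, define
$$
\begin{aligned}
z_j^\circ&=\frac{y_j^\circ-C_j}{\sqrt{s_j^\circ}},&
\beta_i^\circ&=\sum_j\frac{h_j\phi(z_j^\circ)}{2\sqrt{s_j^\circ}}\,\sigma_{ij}^2,\\
c_i^\circ&=\sum_jh_j\Phi(z_j^\circ)a_{ij}+\beta_i^\circ,\qquad&
x_i^\circ&=\sum_t\lambda_{ti}q_{ti}(c_i^\circ).
\end{aligned}\tag{5}
$$
We call $(y^\circ,s^\circ)$ a *reference point* if it differs from $(y(x^\circ),s(x^\circ))$ by at most one in each coordinate.

Reference points exist for large $n$. Indeed, $\beta_i^\circ=O(n^{-1/2})$, so $c_i^\circ\in I$. The map $(y^\circ,s^\circ)\mapsto(y(x^\circ),s(x^\circ))$ then sends $\mathcal B$ continuously into itself, and Brouwer's theorem applies. The map is $O(\sqrt n)$-Lipschitz, so a search over polynomially many points of this four-dimensional box finds a reference point.

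Fix any reference point and let $G^\circ(y)=\sum_jh_j\Psi(y_j-C_j,s_j^\circ)$. Starting from $U_T=-G^\circ$, solve
$$
\begin{aligned}
\hat c_{ti}(y)&=U_{t+1}(y)-U_{t+1}(y+a_i)+\beta_i^\circ,\\
U_t(y)&=U_{t+1}(y)+\sum_i\lambda_{ti}H_{ti}(\hat c_{ti}(y)).
\end{aligned}\tag{6}
$$
Then $\hat V_t(x)=U_t(y(x))-\beta^\circ\cdot x$ solves (2). We call its greedy strategy $\mathrm{SWV}_0$. It quotes $r_{ti}(\hat c_{ti}(y(x)))$, which depends on the state only through $y(x)$.

### 4.2. Augmented Smoothed Approximation Method

The augmented method corrects $\hat V$ for the actual variance and the higher cumulants. Define the polynomial
$$L_{j,x}(\zeta)=\frac{s_j(x)-s_j^\circ}{2}\,\zeta^2+\sum_{\nu=3}^{d+2}\frac{\kappa_j^{(\nu)}(x)}{\nu!}\,\zeta^\nu$$
and the approximate penalty
$$\tilde P(x)=\sum_jh_j\sum_{b=0}^d\frac1{b!}\Big[L_{j,x}(\partial_u)^b\,\Psi(u,s_j^\circ)\Big]_{u=y_j(x)-C_j}.\tag{7}$$
The coefficients of $L_{j,x}$ are held fixed when differentiating in $u$.

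Set $D_T^{(1)}=-\tilde P-\hat V_T$ and $D_T^{(\ell)}=0$ for $\ell\ge2$. For $1\le\ell\le k$, compute
$$D_t^{(\ell)}=D_{t+1}^{(\ell)}+\sum_i\lambda_{ti}\sum_{\nu=1}^{\ell}\frac{H_{ti}^{(\nu)}(\hat c_{ti})}{\nu!}\sum_{\substack{\ell_1+\dots+\ell_\nu=\ell\\ \ell_1,\dots,\ell_\nu\ge1}}\ \prod_{b=1}^{\nu}\Delta_iD_{t+1}^{(\ell_b)}.\tag{8}$$
Here $\hat c_{ti}$ is evaluated at $y(x)$ and the other functions at $x$. The strategy $\mathrm{SWV}_k$ quotes $r_{ti}(c_{ti}^k(x))$, where
$$c_{ti}^k(x)=\operatorname{proj}_I\Big(\hat c_{ti}(y(x))+\sum_{\ell=1}^k\Delta_iD_{t+1}^{(\ell)}(x)\Big).\tag{9}$$

Although (8) is written on the full state space, it can be solved on the grid.

**Proposition 1.** *Each $D_t^{(\ell)}(x)$ is a polynomial of degree at most $d\ell$ in the $2d+2$ totals $\kappa_j^{(\nu)}(x)$, $2\le\nu\le d+2$, with coefficients depending only on $(t,y(x))$. For each period, grid point, and type, the recursions (6) and (8) require one evaluation of $H_{ti},\dots,H_{ti}^{(k)}$ and a number of arithmetic operations depending only on $k$.*

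During sales the airline keeps these totals as running sums. No table is indexed by them. Our main result follows.

**Theorem 1.** *Let $k\ge0$ and let Assumptions 1 and 2 hold. There are $M$ and $n_0$, depending only on $\alpha$ and $k$, such that for $n\ge n_0$ and every reference point,*
$$\operatorname{Gap}(\mathrm{SWV}_k)\le M\left(\frac{(\log n)^4}{\sqrt n}\right)^{k+1}.\tag{10}$$
*If $k\ge1$, the same recursions estimate the optimal expected revenue:*
$$\Big|V_0(0)-U_0(0)-\sum_{\ell=1}^kD_0^{(\ell)}(0)\Big|\le M\left(\frac{(\log n)^2}{n^{1/4}}\right)^{k+1}.\tag{11}$$

In particular, the constants do not depend on $m$, $T$, the capacities, or the arrival profile.

**Remark 2.** For $k=1$, the correction is affine in the total variances and third cumulants of weight and volume. It takes five coefficient tables in addition to $U_t$. These six tables reduce the order of the guarantee from $\sqrt n$ in (3) to $(\log n)^8/n$.

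## 5. Limits of Pricing on Expected Weight and Volume

### 5.1. The Exact Gap of WV Pricing

Let $\bar\mu$ minimize the fluid dual
$$\Lambda(\mu)=\sum_{t,i}\lambda_{ti}H_{ti}\Big(\sum_jh_j\mu_ja_{ij}\Big)+\sum_jh_j\mu_jC_j,\qquad\mu\in[0,1]^2.$$
The shadow price of resource $j$ is $h_j\bar\mu_j$, and the fluid sales are $\bar x_i=\sum_t\lambda_{ti}q_{ti}(\sum_jh_j\bar\mu_ja_{ij})$. We call resource $j$ *binding* if $\alpha\le\bar\mu_j\le1-\alpha$. The next assumption is used only in Theorem 2.

**Assumption 3.** Each resource is either binding or satisfies $|y_j(\bar x)-C_j|\ge\alpha n$. Moreover, $\sum_{t,i}\lambda_{ti}(\sum_jh_ja_{ij}u_j)^2\ge\alpha n|u|^2$ for all $u\in\mathbb R^2$.

**Theorem 2.** *Under Assumptions 1–3 with $k=0$,*
$$\operatorname{Gap}(\mathrm{WV})=\sum_{j\ \mathrm{binding}}h_j\sqrt{s_j(\bar x)}\,\Big[\phi(0)-\phi\big(\Phi^{-1}(\bar\mu_j)\big)\Big]+O(\log n),$$
*where the implied constant depends only on $\alpha$.*

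This has a newsvendor interpretation. WV pricing steers the expected load of a binding resource to its capacity, so overflow has probability near $1/2$. The best overflow probability is $\bar\mu_j$.

For an example, take positive penalties and two equally frequent types with nonparallel mean vectors. Choose any $\bar\mu\in(0,1)^2$ other than $(1/2,1/2)$ and set $C_j=y_j(\bar x)$. Then $\operatorname{Gap}(\mathrm{WV})=\Theta(\sqrt n)$.

### 5.2. A Lower Bound for All Aggregated Strategies

Call a strategy *aggregated* if its prices depend only on $t$ and $y(x)$. Both WV and $\mathrm{SWV}_0$ are aggregated.

**Theorem 3.** *There are a constant $M$ and a family of two-type instances, indexed by $n$, such that for all large $n$ every aggregated strategy has gap at least $n^{-1/2}/M$. For each $k$, the family satisfies Assumptions 1 and 2 with $\alpha$ independent of $n$.*

Thus the exponent in Theorem 1 for $k=0$ cannot be improved without using more information when quoting prices.

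## 6. Conclusions

With linear penalties and Assumptions 1 and 2, computations on the weight-volume grid suffice for an optimality gap that vanishes at any prescribed polynomial rate. WV pricing can lose order $\sqrt n$ because it targets the wrong overflow probability. Smoothing and a variance surcharge attain the best worst-case rate of aggregated prices, up to logarithms. Each further correction gains a factor of $n^{-1/2}$, again up to logarithms.

The results are asymptotic. We have not optimized the constants, analyzed interpolation error, or run numerical experiments. Assumption 1 excludes finite price menus and demand that falls to zero at a relevant opportunity cost. Whether comparable guarantees hold in those cases is left open.

## Appendix A. Proofs

The constant $M$ may change from line to line. It depends only on $\alpha$, $k$, and any exponent or bound fixed in the argument. The same applies to $O(\cdot)$ and to the requirement that $n$ be large.

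We write $X_t$ for the state at the start of period $t$, with $X_0=0$, and $\mathbb E_t$ for expectation given $X_0,\dots,X_t$. Set
$$\varepsilon=n^{-1/4}(\log n)^2.$$

### A.1. Auxiliary Lemmas

Call $f$ a *solution* if it satisfies (2) and $\Delta_if_T\in I$ everywhere. The Bellman operator is monotone, and it commutes with adding constants and with shifting $x$ by $e_i$. It therefore preserves constant upper and lower bounds on $\Delta_if$. So $\Delta_if_t\in I$ for all $t$.

Both $\hat V$ and $\bar V$ are solutions. So is $V$, because $0\le P(x+e_i)-P(x)\le\bar c$. The lower bound follows from Jensen's inequality and $a_{ij}\ge0$, and the upper bound from subadditivity of $u^+$.

For $c,c+u\in I$, Assumption 1 gives
$$R_{ti}(c,u):=H_{ti}(c+u)-H_{ti}(c)-H_{ti}'(c)u\in\Big[\frac{\alpha u^2}2,\frac{u^2}{2\alpha}\Big].\tag{A1}$$

Let $\mathsf p,\mathsf p'$ be the one-period transition laws for acceptance probabilities $q_i\in[\alpha,1-\alpha]$ and $q_i'\in[0,1]$. Under $\mathsf p$, a type $i$ sale has probability at least $\alpha\lambda_{ti}$, and the probability that nothing is sold is at least $\alpha$. By Cauchy–Schwarz,
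$$\mathrm{KL}(\mathsf p'\|\mathsf p)\le\chi^2(\mathsf p'\|\mathsf p)\le\frac2\alpha\sum_i\lambda_{ti}(q_i'-q_i)^2.\tag{A2}$$

**Lemma 1.** *There are $\theta_0,\theta_1>0$, depending only on $\alpha$, with the following property. Let $f,f'$ be solutions, let $D=f'-f$, and let $X$ follow the greedy strategy of $f$. Then:*

(a) *$D_t(X_t)=\mathbb E_tD_{t+1}(X_{t+1})+\rho_t$, where $\rho_t=\sum_i\lambda_{ti}R_{ti}\big(\Delta_if_{t+1}(X_t),\Delta_iD_{t+1}(X_t)\big)$;*

(b) *$\mathbb Ee^{\theta_0D_T(X_T)}\le e^{\theta_0D_0(0)}$;*

(c) *$e^{\theta_1D_t(X_t)}\le\mathbb E_te^{\theta_1D_T(X_T)}$.*

*Proof.* Subtracting the two recursions and using $q_{ti}=-H_{ti}'$ gives (a).

Put $v_t=\sum_i\lambda_{ti}(\Delta_iD_{t+1}(X_t))^2$ and $\xi=D_{t+1}(X_{t+1})-\mathbb E_tD_{t+1}(X_{t+1})$. Then $|\xi|\le M$ and $\mathbb E_t\xi^2\le v_t\le2\rho_t/\alpha$. For $\theta_0\le\min\{1/M,\alpha/2\}$,
$$\mathbb E_te^{\theta_0\xi}\le1+\theta_0^2v_t\le e^{\theta_0\rho_t}.$$
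Thus $e^{\theta_0D_t(X_t)}$ is a supermartingale, which proves (b).

Let $\mathsf p,\mathsf p'$ be the greedy transition laws of $f,f'$ at $X_t$, and let $\mathbb E'$ be expectation under $\mathsf p'$. Exchanging $f$ and $f'$ in (a) gives $D_t(X_t)\le\mathbb E'D_{t+1}-\alpha v_t/2$. By (A2), $\mathrm{KL}(\mathsf p'\|\mathsf p)\le2v_t/\alpha^3$. With $\theta_1=4/\alpha^4$, Jensen's inequality gives
$$\theta_1D_t(X_t)\le\theta_1\mathbb E'D_{t+1}-\mathrm{KL}(\mathsf p'\|\mathsf p)\le\log\mathbb E_te^{\theta_1D_{t+1}(X_{t+1})}.$$
Iterating proves (c). ∎

**Lemma 2.** *Let $S$ be a sum of independent centered vectors in $\mathbb R^2$, each of norm at most $M_0$, with $\mathbb E|S|^2\le M_0n$. For fixed $\theta>0$ and large $n$, $\mathbb Ee^{-\theta|S|}\ge n^{-M}$.*

*Proof.* Let $\Gamma$ be the covariance matrix of $S$, let $\gamma$ be its characteristic function, and put $u=\xi^\top\Gamma\xi/2$. Each summand $\zeta$ satisfies $\mathbb E|\xi\cdot\zeta|^3\le M_0|\xi|\,\mathbb E(\xi\cdot\zeta)^2$. Expanding the logarithm of each factor gives $\gamma(\xi)=\exp(-u+O(|\xi|u))$ for small $|\xi|$. Hence there is a constant $\delta>0$ such that
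$$|\gamma(\xi)-e^{-u}|\le\tfrac14e^{-u/2}\qquad\text{for }|\xi|\le\delta.$$

Now let $\xi$ be centered normal with covariance $\eta\,\mathrm{Id}$, where $\eta=\delta^2/(4\log n)$. Then
$$\mathbb Ee^{-u}=\det(\mathrm{Id}+\eta\Gamma)^{-1/2}\ge\frac1{Mn},\qquad\mathbb Ee^{-u/2}\le2\,\mathbb Ee^{-u},\qquad\mathbb P(|\xi|>\delta)=n^{-2}.$$
Consequently,
$$\mathbb Ee^{-\eta|S|^2/2}=\mathbb E\gamma(\xi)\ge\tfrac12\mathbb Ee^{-u}-2n^{-2}\ge n^{-2}.$$
The claim follows from $\theta|S|\le\eta|S|^2/2+\theta^2/(2\eta)$. ∎

**Lemma 3.** *Let $G(y)=\sum_jG_j(y_j)$, where $G_j$ is convex with slopes in $[0,h_j]$. Let $g$ be a subgradient of $G$ at $y^\dagger$, and let $0\le\beta_i\le M_0n^{-1/2}$. Put*
$$c_i^\dagger=g\cdot a_i+\beta_i,\qquad x_i^\dagger=\sum_t\lambda_{ti}q_{ti}(c_i^\dagger),\qquad B(y)=G(y)-G(y^\dagger)-g\cdot(y-y^\dagger),$$
*and suppose $|y(x^\dagger)-y^\dagger|\le2$. Let $f$ be the solution with $f_T(x)=-G(y(x))-\beta\cdot x$, and let $X$ follow its greedy strategy. Then:*

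(a) *$f_0(0)=\sum_{t,i}\lambda_{ti}H_{ti}(c_i^\dagger)-G(y^\dagger)+g\cdot y^\dagger+O(\log n)$;*

(b) *$\mathbb Ee^{\theta_0B(y(X_T))}\le n^M$;*

(c) *$\mathbb E\exp\big(|b\cdot(X_T-x^\dagger)|/\sqrt n\big)\le n^M$ whenever $\max_i|b_i|\le M_0$.*

*Proof.* Let $f^\dagger$ be the solution with the affine terminal value $f_T^\dagger(x)=f_T(x)+B(y(x))$. Its opportunity costs always equal $c_i^\dagger$, and $f_0^\dagger(0)$ is the main term in (a). Since $B\ge0$, we have $B_0:=f_0^\dagger(0)-f_0(0)\ge0$.

Under the greedy strategy of $f^\dagger$, sales are independent across periods. Thus Lemma 2 applies to $S=y(X_T)-y(x^\dagger)$. Also $B(y(X_T))\le M(|S|+2)$. Lemma 1(b), applied to the pair $(f^\dagger,f)$, gives
$$e^{-\theta_0B_0}\ge\mathbb E^\dagger e^{-\theta_0B(y(X_T))}\ge n^{-M}.$$
So $B_0\le M\log n$, which is (a). Applying Lemma 1(b) to $(f,f^\dagger)$ gives (b).

For (c), let $\tau=\pm1/(\theta_0\sqrt n)$ and $f_T'(x)=f_T^\dagger(x)+\tau b\cdot(x-x^\dagger)$. For large $n$ this defines a solution, and
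$$f_0'(0)-f_0^\dagger(0)=\sum_{t,i}\lambda_{ti}R_{ti}(c_i^\dagger,-\tau b_i)\le M.$$
Apply Lemma 1(b) to $(f,f')$, use $B\ge0$, and add the bounds for the two signs. ∎

### A.2. Proof of Proposition 1

Let $\mathcal A_b$ be the set of polynomials of degree at most $b$ in the cumulant totals, with coefficients that are functions of $y(x)$. By (7), and because $\beta^\circ\cdot x$ is linear in $s(x)$, we have $D_T^{(1)}\in\mathcal A_d$.

Replacing $x$ by $x+e_i$ shifts $y$ by $a_i$ and shifts each total by a constant. Hence $\Delta_i$ preserves $\mathcal A_b$. So does multiplication by a function of $y$, and $\mathcal A_b\mathcal A_{b'}\subseteq\mathcal A_{b+b'}$. Backward induction in (8) gives $D_t^{(\ell)}\in\mathcal A_{d\ell}$.

This representation has $\binom{d\ell+2d+2}{2d+2}$ coefficients. The type $i$ contribution at $(t,y)$ is obtained by shifting, multiplying, and adding the polynomials stored at $(t+1,y)$ and $(t+1,y+a_i)$. The number of operations depends only on $k$. ∎

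### A.3. Proof of Theorem 1

Unless another strategy is named, expectations and norms $\|\cdot\|_p$ refer to $\mathrm{SWV}_0$. Lemma 3 applies with $G=G^\circ$, $\beta=\beta^\circ$, and $y^\dagger=y^\circ$. Then $c^\dagger=c^\circ$ and $x^\dagger=x^\circ$. Define
$$b_0=\sum_jh_j\Big[\frac{\sqrt{s_j^\circ}}2\phi(z_j^\circ)-\frac{\kappa_j^{(3)}(x^\circ)}{6s_j^\circ}\phi'(z_j^\circ)\Big],\qquad D_t=V_t-\hat V_t-b_0.$$
We first show that $D_T(X_T)$ is small.

**Lemma 4.** *For every fixed $p\ge1$,*
$$\big\|e^{\theta_1|D_T(X_T)|}-1\big\|_p\le M\varepsilon,\qquad\big\|\tilde P(X_T)-P(X_T)\big\|_p\le M\varepsilon^{k+1}.$$

*Proof.* Fix a constant $K$, to be chosen at the end. Call $x$ *good* if
$$B(y(x))\le K\log n,\qquad|\kappa_j^{(\nu)}(x)-\kappa_j^{(\nu)}(x^\circ)|\le K\sqrt n\log n\quad(\nu=2,3;\ j=w,v).$$
By Lemma 3, $X_T$ fails to be good with probability at most $n^{M-K/M}$, where $M$ does not depend on $K$. At good states, both $s_j(x)$ and $\|x\|_1$ are of order $n$.

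*Step 1: accuracy of $\tilde P$ at good states.* Fix $j$, and write $s=s_j^\circ$ and $L=L_{j,x}$. Let $\gamma$ be the characteristic function of $S_j(x)-y_j(x)$. We use the identities
$$u^+=\frac u2+\frac1{2\pi}\int_{\mathbb R}\frac{1-\cos\xi u}{\xi^2}\,d\xi,\qquad
\partial_u^\nu\Psi(u,s)=-\frac1{2\pi}\int_{\mathbb R}(\mathrm i\xi)^\nu e^{\mathrm i\xi u-s\xi^2/2}\frac{d\xi}{\xi^2}\quad(\nu\ge2).$$
They bound the contribution of resource $j$ to $|\tilde P(x)-P(x)|$ by
$$\frac{h_j}{2\pi}\int_{\mathbb R}\Big|\gamma(\xi)-e^{-s\xi^2/2}\sum_{b=0}^d\frac{L(\mathrm i\xi)^b}{b!}\Big|\frac{d\xi}{\xi^2}.\tag{A3}$$

For $|\xi|\le\delta$, with $\delta$ a small constant, Taylor's theorem and the moment bound give
$$\gamma(\xi)=e^{-s\xi^2/2+L(\mathrm i\xi)+\omega},\qquad|\omega|\le Mn|\xi|^{d+3},\qquad|L(\mathrm i\xi)|\le M\big(\sqrt n\log n\,\xi^2+n|\xi|^3\big).$$
If $\delta$ is small and $n$ is large, then $|L(\mathrm i\xi)|+|\omega|\le s\xi^2/4$. On this range, the integrand in (A3) is at most
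$$e^{-s\xi^2/4}\big(|\omega|+|L(\mathrm i\xi)|^{d+1}\big)\xi^{-2}.$$
Rescaling $\xi$ by $\sqrt n$ shows that its integral is $O(n^{-d/2}(\log n)^{d+1})$.

For $|\xi|>\delta$, Assumption 2 gives $|\gamma(\xi)|\le(1-\alpha\delta^2)^{\|x\|_1}$. Both this term and the Gaussian term contribute amounts exponentially small in $n$. Since $2d\ge k+1$ and $d+1\le2k+2$, we obtain $|\tilde P(x)-P(x)|\le M\varepsilon^{k+1}$.

*Step 2: size of $D_T$ at good states.* Put $\tilde D=-\tilde P-\hat V_T-b_0$, so that $D_T-\tilde D=\tilde P-P$.

For $\nu\ge2$, we have $\partial_u^\nu\Psi(u,s_j^\circ)=O(n^{(1-\nu)/2})$ uniformly in $u$. The coefficient of $\zeta^\nu$ in $L_{j,x}$, multiplied by $n^{-\nu/2}$, is $O(n^{-1/2}\log n)$ for $\nu=2,3$ and $O(1/n)$ for $\nu\ge4$. Hence every term of (7) with $b\ge2$, or with a cumulant of order at least four, is $O(n^{-1/2}(\log n)^2)$. Writing $z_j=(y_j(x)-C_j)/\sqrt{s_j^\circ}$, we get
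$$
\begin{aligned}
\tilde D(x)=\sum_jh_j\Big[&\frac{s_j(x)-s_j^\circ}{2\sqrt{s_j^\circ}}\big(\phi(z_j^\circ)-\phi(z_j)\big)\\
&+\frac{\kappa_j^{(3)}(x^\circ)\phi'(z_j^\circ)-\kappa_j^{(3)}(x)\phi'(z_j)}{6s_j^\circ}\Big]+O\big(n^{-1/2}(\log n)^2\big).
\end{aligned}\tag{A4}
$$

Because $\phi\le1$,
$$B(y(x))=\sum_jh_j\sqrt{s_j^\circ}\int_{z_j^\circ}^{z_j}\big(\Phi(u)-\Phi(z_j^\circ)\big)du\ge\frac12\sum_jh_j\sqrt{s_j^\circ}\big(\Phi(z_j)-\Phi(z_j^\circ)\big)^2.$$
Thus $h_j|\Phi(z_j)-\Phi(z_j^\circ)|\le Mn^{-1/4}\sqrt{\log n}$.

Next, integrate $\phi'(u)=-u\phi(u)$ and $\phi''(u)=(u^2-1)\phi(u)$, splitting at $|u|=2\sqrt{\log n}$. For all $z,z'\in[-\infty,\infty]$, this gives
$$|\phi^{(\nu)}(z)-\phi^{(\nu)}(z')|\le M(\log n)^{(\nu+1)/2}|\Phi(z)-\Phi(z')|+M/n\qquad(\nu=0,1).\tag{A5}$$
Inserting these bounds and the definition of a good state into (A4) yields $|\tilde D(x)|\le M\varepsilon$. By Step 1, also $|D_T(x)|\le M\varepsilon$.

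*Step 3: the remaining states.* Let $A(x)=\sum_j|s_j(x)-s_j^\circ|/\sqrt n$. We have
$$|\Psi(u,s)-\Psi(u,s')|\le|\sqrt s-\sqrt{s'}|\le|s-s'|/\sqrt{s'}.\tag{A6}$$
Together with (4), this gives $|D_T(x)|\le M(1+A(x))$ at every state. Since $|\kappa_j^{(\nu)}(x)|\le Ms_j(x)$, we also have $|\tilde D(x)|\le Mn^d(1+A(x))^d$.

By Lemma 3(c), the $L^{2p}$ norms of $e^{\theta_1|D_T(X_T)|}$ and $\tilde D(X_T)$ are at most $n^M$, with $M$ independent of $K$. Choose $K$ large. By Cauchy–Schwarz, states that are not good then contribute at most $\varepsilon^{k+1}$ to each norm in the lemma. ∎

For a sequence of functions $f_t$ and $\nu\ge2$, define the random variable
$$N_\nu(f)=\Big(\sum_{t,i}\lambda_{ti}|\Delta_if_{t+1}(X_t)|^\nu\Big)^{1/\nu}.$$
Part (a) of the next lemma is the Garsia–Neveu inequality.

**Lemma 5.** (a) *Suppose $\rho_t\ge0$ is determined by $X_0,\dots,X_t$, that $Y\ge0$, and that $\mathbb E_t\sum_{u\ge t}\rho_u\le\mathbb E_tY$ for all $t$. Then $\|\sum_t\rho_t\|_p\le p\|Y\|_p$ for $p\ge1$.*

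(b) *If $f_t(X_t)=\mathbb E_tf_{t+1}(X_{t+1})+g_t$ for all $t$, then for $p\ge\nu\ge2$,*
$$|f_0(0)|+\|N_\nu(f)\|_p\le M\Big(\|f_T(X_T)\|_p+\Big\|\sum_t|g_t|\Big\|_p\Big).$$

*Proof.* (a) The case $p=1$ is immediate. For $p>1$, let $A_t=\sum_{u<t}\rho_u$. Then
$$A_T^p\le p\sum_tA_{t+1}^{p-1}\rho_t=p\sum_t\big(A_{t+1}^{p-1}-A_t^{p-1}\big)(A_T-A_t).$$
Conditioning term $t$ on $X_0,\dots,X_t$ gives $\mathbb EA_T^p\le p\,\mathbb E[A_T^{p-1}Y]$. Apply Hölder's inequality.

(b) The process $Z_t=f_t(X_t)+\sum_{u<t}g_u$ is a martingale, so $|f_0(0)|\le\|Z_T\|_p$. Let $\xi_t=Z_{t+1}-Z_t$. Its values after no sale and after a type $i$ sale differ by $\Delta_if_{t+1}(X_t)$. These outcomes have probabilities at least $\alpha$ and $\alpha\lambda_{ti}$. Therefore
$$\sum_i\lambda_{ti}|\Delta_if_{t+1}(X_t)|^\nu\le\frac{2^{\nu-1}}\alpha\,\mathbb E_t|\xi_t|^\nu.$$
Apply (a) with exponent $p/\nu$, with $\rho_t=\mathbb E_t|\xi_t|^\nu$, and with $Y=\sum_t|\xi_t|^\nu\le(\sum_t\xi_t^2)^{\nu/2}$. This gives
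$$\|N_\nu(f)\|_p\le M\Big\|\Big(\sum_t\xi_t^2\Big)^{1/2}\Big\|_p\le M\|Z_T\|_p.$$
The last step is the martingale square function inequality, valid for $1<p<\infty$ with a constant depending only on $p$ (Burkholder 1973). ∎

We now prove the theorem.

*Step 1: the remainders.* Put $E^{(0)}=D$ and $E^{(\ell)}=V-\hat V-\sum_{b=1}^\ell D^{(b)}$ for $1\le\ell\le k$. We claim that, for all fixed $p\ge1$ and $\nu\ge2$,
$$|E_0^{(\ell)}(0)|+\|N_\nu(E^{(\ell)})\|_p\le M\varepsilon^{\ell+1}\qquad(0\le\ell\le k).\tag{A7}$$
It suffices to treat $p\ge\nu$.

For $\ell=0$, apply Lemma 1 with $f=\hat V$ and $f'=V-b_0$. Parts (a) and (c), with $\log u\le u-1$, give
$$\mathbb E_t\sum_{u\ge t}\rho_u=D_t(X_t)-\mathbb E_tD_T(X_T)\le\frac2{\theta_1}\mathbb E_t\big[e^{\theta_1|D_T(X_T)|}-1\big].$$
Lemmas 4 and 5(a) imply $\|\sum_t\rho_t\|_p\le M\varepsilon$. Lemma 5(b) then proves (A7) for $\ell=0$.

Let $\ell\ge1$ and assume (A7) for all smaller indices. Since $\Delta_iD^{(b)}=\Delta_iE^{(b-1)}-\Delta_iE^{(b)}$, we have $\|N_\nu(D^{(b)})\|_p\le M\varepsilon^b$ for $1\le b<\ell$. Fix $t,i$ and write $u=\Delta_iD_{t+1}(X_t)$ as $u_1+\dots+u_\ell$, where
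$$u_b=\Delta_iD_{t+1}^{(b)}(X_t)\quad(b<\ell),\qquad u_\ell=\Delta_iE_{t+1}^{(\ell-1)}(X_t).$$
Apply Hölder's inequality, first to the sum over $(t,i)$ and then to the expectation. For any product of $\nu\ge2$ such factors, this gives
$$\Big\|\sum_{t,i}\lambda_{ti}|u_{\ell_1}\cdots u_{\ell_\nu}|\Big\|_p\le M\varepsilon^{\ell_1+\dots+\ell_\nu}.\tag{A8}$$

In (8), the term $D_{t+1}^{(\ell)}$ and the terms with $\nu=1$ combine into a conditional expectation under $\mathrm{SWV}_0$. Subtract (8), summed over the orders $1,\dots,\ell$, from Lemma 1(a). Then $E^{(\ell)}$ satisfies the recursion of Lemma 5(b) with
$$g_t=\sum_i\lambda_{ti}\Big[R_{ti}(\hat c_{ti},u)-\sum_{\nu=2}^\ell\frac{H_{ti}^{(\nu)}(\hat c_{ti})}{\nu!}\sum_{\ell_1+\dots+\ell_\nu\le\ell}u_{\ell_1}\cdots u_{\ell_\nu}\Big].$$
The factor $u_\ell$ does not occur in the last sum, because $\nu\ge2$.

Both $\hat c_{ti}$ and $\hat c_{ti}+u$ lie in $I$, so Taylor's theorem gives
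$$R_{ti}(\hat c_{ti},u)=\sum_{\nu=2}^\ell\frac{H_{ti}^{(\nu)}(\hat c_{ti})}{\nu!}u^\nu+O(|u|^{\ell+1}).$$
Expand the powers of $u=u_1+\dots+u_\ell$. In $g_t$, all products with index sum at most $\ell$ cancel. Each remaining product has at least two factors and index sum at least $\ell+1$. By (A8), $\|\sum_t|g_t|\|_p\le M\varepsilon^{\ell+1}$.

Finally, $E_T^{(\ell)}=\tilde P-P$. Lemmas 4 and 5(b) now give (A7). The case $\ell=k\ge1$ proves (11).

*Step 2: from remainders to revenue.* Let $\pi=\mathrm{SWV}_k$ and $c_{ti}^*=\Delta_iV_{t+1}$. Along any path, define
$$A=\sum_{t,i}\lambda_{ti}(c_{ti}^k-c_{ti}^*)^2,\qquad w_t=\sum_i\lambda_{ti}(c_{ti}^k-\hat c_{ti})^2,\qquad W=\sum_tw_t.$$
Telescoping $V_t(X_t)$ under $\pi$ and using (A1),
$$\operatorname{Gap}(\pi)=\mathbb E^\pi\sum_{t,i}\lambda_{ti}R_{ti}(c_{ti}^k,c_{ti}^*-c_{ti}^k)\le\frac{\mathbb E^\pi A}{2\alpha}.\tag{A9}$$
Projection onto $I$ is nonexpansive, and $c_{ti}^*,\hat c_{ti}\in I$. Therefore
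$$A\le\min\{N_2(E^{(k)})^2,\ Mn\},\qquad W\le N_2(E^{(0)}-E^{(k)})^2.$$
By (A7) and Markov's inequality, under $\mathrm{SWV}_0$,
$$\|A\|_2\le M\varepsilon^{2k+2},\qquad\mathbb P(W>1)\le M\varepsilon^{4k+16}.\tag{A10}$$

*Step 3: change of strategy.* Let $\pi'$ use the prices of $\pi$ in period $t$ if $w_0+\dots+w_t\le1$, and the prices of $\mathrm{SWV}_0$ otherwise. Let $\mathcal L$ be the likelihood ratio of its path law to that of $\mathrm{SWV}_0$.

By (A2), the period $t$ factor of $\mathcal L$ has conditional second moment at most $e^{Mw_t}$ in the first case. In the second case the factor equals one. The values $w_t$ from periods of the first kind sum to at most one, so $\mathbb E\mathcal L^2\le e^M$.

The strategies $\pi$ and $\pi'$ give the same probability to every path with $W\le1$. Hence they also give the same probability to the event $W>1$. By Cauchy–Schwarz and (A10),
$$\mathbb E^\pi A\le\mathbb E[\mathcal LA]+Mn\,\mathbb E[\mathcal L\mathbf 1_{\{W>1\}}]\le M\varepsilon^{2k+2}+Mn\varepsilon^{2k+8}\le M\varepsilon^{2k+2}.$$
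With (A9), this proves (10). Only finitely many exponents, determined by $k$, were used. Thus $M$ and $n_0$ depend only on $\alpha$ and $k$. ∎

### A.4. Proof of Theorem 2

Write $\bar y=y(\bar x)$, $\bar s=s(\bar x)$, and $\mathcal I(\mu)=\phi(\Phi^{-1}(\mu))$, with $\mathcal I(0)=\mathcal I(1)=0$.

We have $\partial_j\Lambda(\bar\mu)=h_j(C_j-\bar y_j)$, and Assumption 3 implies $h_j>0$. The optimality conditions give $\bar\mu_j=0$ if $\bar y_j<C_j$ and $\bar\mu_j=1$ if $\bar y_j>C_j$. Thus $\bar y_j=C_j$ for a binding resource, and $\mathcal I(\bar\mu_j)=0$ for any other resource.

*Step 1: revenue of WV pricing.* Apply Lemma 3 with $G(y)=\sum_jh_j(y_j-C_j)^+$, $\beta=0$, $y^\dagger=\bar y$, and $g_j=h_j\bar\mu_j$. Part (a) gives $\bar V_0(0)=\Lambda(\bar\mu)+O(\log n)$.

Put $u_j=y_j(X_T)-C_j$. By (4), (A6), and Lemma 3(c),
$$\bar V_0(0)-J_0^{\mathrm{WV}}(0)=\sum_jh_j\,\mathbb E^{\mathrm{WV}}\big[\Psi(u_j,\bar s_j)-u_j^+\big]+O(\log n).$$
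The function $\Psi(u,s)-u^+=\mathbb E(\sqrt sZ-|u|)^+$ is 1-Lipschitz in $u$. It equals $\sqrt s\,\phi(0)$ at $u=0$ and is at most $\min\{\sqrt s,s/|u|\}$.

For a binding resource, $B(y(X_T))\ge\alpha h_j|u_j|$. Lemma 3(b) then gives $h_j\mathbb E^{\mathrm{WV}}|u_j|=O(\log n)$. For any other resource, Lemma 3(c) shows that $|u_j|\ge\alpha n/2$ except with probability $n^Me^{-\alpha\sqrt n/2}$, so its contribution is $O(1)$. Hence
$$J_0^{\mathrm{WV}}(0)=\Lambda(\bar\mu)-\sum_{j\ \mathrm{binding}}h_j\sqrt{\bar s_j}\,\phi(0)+O(\log n).\tag{A11}$$

*Step 2: optimal revenue.* Fix a reference point and put $\mu_j^\circ=\Phi(z_j^\circ)$. By (A7) with $\ell=0$,
$$V_0(0)=\hat V_0(0)+b_0+O(1),$$
and $b_0=\beta^\circ\cdot x^\circ+O(1)$. By (A1),
$$\sum_{t,i}\lambda_{ti}H_{ti}(c_i^\circ)+\beta^\circ\cdot x^\circ=\sum_{t,i}\lambda_{ti}H_{ti}(c_i^\circ-\beta_i^\circ)+O(1).$$
Combining these with Lemma 3(a) for $\hat V$ gives
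$$V_0(0)=\Lambda(\mu^\circ)-\sum_jh_j\sqrt{s_j^\circ}\,\mathcal I(\mu_j^\circ)+O(\log n).\tag{A12}$$

Let $\eta=|\mu^\circ-\bar\mu|$. Assumptions 1 and 3 make $\Lambda$ strongly convex with modulus $\alpha^2n$. Since $\beta_i^\circ=O(n^{-1/2})$,
$$\partial_j\Lambda(\mu^\circ)=-h_j\sqrt{s_j^\circ}\,z_j^\circ+O(\sqrt n).$$
The function $\mathcal I$ is concave with $\mathcal I'(\mu_j^\circ)=-z_j^\circ$. By concavity and (A5),
$$-z_j^\circ(\mu_j^\circ-\bar\mu_j)\le|\mathcal I(\mu_j^\circ)-\mathcal I(\bar\mu_j)|\le M\eta\sqrt{\log n}+M/n.$$
It follows that
$$\tfrac12\alpha^2n\eta^2\le\Lambda(\mu^\circ)-\Lambda(\bar\mu)\le\nabla\Lambda(\mu^\circ)\cdot(\mu^\circ-\bar\mu)\le M\eta\sqrt{n\log n}+M.$$

Thus $\eta=O(\sqrt{\log n/n})$ and $\Lambda(\mu^\circ)=\Lambda(\bar\mu)+O(\log n)$. Also $\sqrt n\,|\mathcal I(\mu_j^\circ)-\mathcal I(\bar\mu_j)|=O(\log n)$. Finally, $|s_j^\circ-\bar s_j|\le M(n\eta+\sqrt n)$, so $|\sqrt{s_j^\circ}-\sqrt{\bar s_j}|=O(\sqrt{\log n})$. Equation (A12) becomes
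$$V_0(0)=\Lambda(\bar\mu)-\sum_{j\ \mathrm{binding}}h_j\sqrt{\bar s_j}\,\mathcal I(\bar\mu_j)+O(\log n).$$
Subtracting (A11) proves the theorem. ∎

### A.5. Proof of Theorem 3

Take $T=n$, $m=2$, $\lambda_{ti}=1/2$, $h_w=1$, and $h_v=0$. The weight and volume of type $i$ are normal with mean one and variance $\sigma_i^2$, for fixed $0<\sigma_1<\sigma_2$. Let $1-F_t^i(r)=e^{-rQ_i}$. Then $H_{ti}(c)=q_{ti}(c)=e^{-1-c}$ for $c>-1$, and Assumptions 1 and 2 hold.

To choose the capacity, set $z_w^\circ=1$ in (5). The continuous map $s_w^\circ\mapsto s_w(x^\circ)$ has a fixed point in $[\alpha^2n,\sigma_2^2n]$. At that point let $N^\circ=\|x^\circ\|_1$, $\varsigma=\sqrt{s_w^\circ}$, and $C_w=N^\circ-\varsigma$. Then $(y(x^\circ),s(x^\circ))$ is a reference point with $z_w^\circ=1$, for any $C_v$.

In this instance, an aggregated strategy sees only $t$ and $N_t=\|X_t\|_1$.

*Step 1: late optimal prices depend on the mix of bookings.* Put $\Delta_*f(x)=f(x+e_1)-f(x+e_2)$ and
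$$\mathcal R_t=\big\{x:\ \big|\|x\|_1-N^\circ\big|\le\varsigma/2-(T-t)\big\}.$$
Taking extrema over $x\in\mathcal R_t$ and $a,b\in\{1,2\}$, let
$$A_t=\max|\Delta_a\Delta_bV_t|,\qquad A_t^+=\max|\Delta_a\Delta_*V_t|,\qquad A_t^-=\min\Delta_a\Delta_*V_t.$$

Here $V_T(x)=-\Psi(u,s)$ exactly, with $u=\|x\|_1-C_w$ and $s=s_w(x)$. Within bounded distance of $\mathcal R_T$, the variance $s$ is of order $n$, and $z=u/\sqrt s$ lies in a fixed compact subset of $(0,\infty)$. Moreover,
$$\Psi_{uu}=\frac{\phi(z)}{\sqrt s},\qquad\Psi_{us}=-\frac{z\phi(z)}{2s},\qquad\Psi_{ss}=O(n^{-3/2}).$$
Integrating these derivatives gives $A_T\le M/\sqrt n$, $A_T^+\le M/n$, and $A_T^-\ge1/(Mn)$.

For $b\in\{1,2,*\}$, let $g_t=\Delta_bV_t$. By (2),
$$g_t(x)=g_{t+1}(x)-\frac12\sum_i\tilde q_i(x)\Delta_ig_{t+1}(x).$$
Here $\tilde q_i(x)\in[0,1]$ is the average of $q_{ti}$ between the values of $\Delta_iV_{t+1}$ at the two states defining $\Delta_b$. Applying $\Delta_a$ gives
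$$\Delta_ag_t(x)=\Big[\Delta_ag_{t+1}(x)-\frac12\sum_i\tilde q_i(x)\Delta_i\Delta_ag_{t+1}(x)\Big]-\frac12\sum_i\Delta_a\tilde q_i(x)\,\Delta_ig_{t+1}(x+e_a).$$
The bracket is a convex combination of the values of $\Delta_ag_{t+1}$ at $x$, $x+e_1$, and $x+e_2$. For $x\in\mathcal R_t$, these states lie in $\mathcal R_{t+1}$, and $|\Delta_a\tilde q_i(x)|\le MA_{t+1}$. Therefore
$$A_t\le(1+MA_{t+1})A_{t+1},\qquad A_t^+\le(1+MA_{t+1})A_{t+1}^+,\qquad A_t^-\ge A_{t+1}^--MA_{t+1}A_{t+1}^+.$$

Choose a constant $\delta>0$ small enough, with $\delta\sqrt n\le\varsigma/10$. By induction, the three terminal bounds persist within a factor of two for $T-t\le\delta\sqrt n$.

Now fix a period $t\ge T-\delta\sqrt n$ and a total $N$ with $|N-N^\circ|\le\varsigma/5$. Among states with this total, replacing a type 1 booking by a type 2 booking lowers $\Delta_1V_{t+1}$ by at least $1/(Mn)$. It therefore raises the optimal acceptance probability $q_{t1}^*$ by at least $1/(Mn)$.

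*Step 2: an aggregated strategy cannot follow this dependence.* Let $\pi$ be any strategy, with acceptance probabilities $q_{ti}^\pi$. Revenue per request is $-q\log q$, which is 1-strongly concave on $[0,1]$. Telescoping as in (A9) gives
$$\operatorname{Gap}(\pi)\ge\frac14\,\mathbb E^\pi\sum_{t,i}(q_{ti}^\pi-q_{ti}^*)^2.\tag{A13}$$
By (A2) and the chain rule, the relative entropy of the path law of $\pi$ with respect to the optimal path law is at most $M\operatorname{Gap}(\pi)$.

Suppose $\pi$ is aggregated. We may assume $\operatorname{Gap}(\pi)\le n^{-1/2}$. Theorem 1 gives $\operatorname{Gap}(\mathrm{SWV}_0)\to0$. By Pinsker's inequality, the path laws of $\pi$ and $\mathrm{SWV}_0$ are then at total variation distance $o(1)$.

Under $\mathrm{SWV}_0$, the event $|N_T-N^\circ|>\varsigma/10$ implies $B(y(X_T))\ge\sqrt n/M$. It has probability $o(1)$ by Lemma 3(b), and so the same holds under $\pi$. By (A13) and Markov's inequality, with probability $1-o(1)$ all acceptance probabilities used by $\pi$ are at least $\alpha/2$.

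Both properties are determined by the path $(N_t)_{t\le T}$. Condition on such a path with $|N_T-N^\circ|\le\varsigma/10$ and all $q_{ti}^\pi\ge\alpha/2$. The prices are now deterministic. The types of the accepted bookings are independent, and a sale in period $t$ has type 2 with probability $q_{t2}^\pi/(q_{t1}^\pi+q_{t2}^\pi)$. For $t\ge T-\delta\sqrt n$, we have $|N_t-N^\circ|\le\varsigma/5$. The number $K_t$ of type 2 bookings therefore has conditional variance at least $n/M$.

By Step 1, $q_{t1}^*$ is an increasing function of $K_t$ with increments at least $1/(Mn)$. A variance equals half the mean squared difference of two independent copies. So, conditionally on the path of totals,
$$\mathbb E\,(q_{t1}^\pi-q_{t1}^*)^2\ge\operatorname{Var}(q_{t1}^*)\ge\frac{\operatorname{Var}(K_t)}{Mn^2}\ge\frac1{Mn}.$$
These paths have probability $1-o(1)$. Summing over the last $\lfloor\delta\sqrt n\rfloor$ periods in (A13) gives $\operatorname{Gap}(\pi)\ge n^{-1/2}/M$. ∎
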